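# Reconstructing a Random Kinetic Ising Network from One Trial in an Unknown Bounded Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interactions in a driven network are usually separated from the drive either by repeating the drive or by modelling it. We prove that neither is necessary in the asymmetric, synchronously updated Sherrington–Kirkpatrick model. Let the $N$ spins feel unknown fields that are bounded and independent of the couplings and of the thermal noise, but otherwise arbitrary at every site and time. At any fixed coupling strength, one trajectory of length $L\ge N^{1+\varepsilon}$ determines all but a vanishing fraction of the couplings with squared error $N^{o(1)}(1/L+N^{-3/2})$. For $L\le N^{3/2}$ this is optimal up to the factor $N^{o(1)}$, even for an observer who knows the fields. If the bounded fields may respond to the spins, they can force squared errors of order $1/(N\log L)$ on half of the couplings. Our estimator uses the coupling strength and the bound on the fields, and it does not run in polynomial time.

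**Introduction.**— Two neurons may be correlated because one drives the other, or because something unrecorded drives both. Telling these cases apart is a central difficulty of network reconstruction. Roudi and Hertz [1] studied it for $N$ spins $s_i=\pm1$ with the dynamics

$$
\Pr\big(s(t+1)\mid s(t)\big)=\prod_i\frac{e^{s_i(t+1)\theta_i(t)}}{2\cosh\theta_i(t)},\qquad \theta_i(t)=h_i(t)+J_i\cdot s(t). \tag{1}
$$

Here $J_i$ is row $i$ of a matrix $J$ whose $N^2$ entries are independent centred Gaussians of variance $g^2/N$. Their nonstationary mean field inversion, extended to strong coupling in [2], separates $J$ from a time-dependent field. It relies on averages over trials that share the same field: a hundred trials in the simulations of [1], and more in the analysis of retinal data in [3]. With one trial, the fluctuations about the trial mean vanish identically and the formula gives nothing.

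Other approaches restrict the unknown input. They describe it by a few latent variables [4,5] or by a model of hidden units [6,7], or they assume that it varies slowly [8]. Conditional likelihood eliminates arbitrary fields, but each field value must act at least twice [9].

Some restriction of this kind appears unavoidable. A trial of length $L$ supplies $NL$ bits, while the field has $NL$ unknown real entries. For two spins the obstruction is exact. A single coupling with $\tanh J_{21}=\tanh^2H$ and no field produces, after the first step, the same process as no coupling and the field $h_1(t-1)=h_2(t)=\pm H$ with independent fair signs.

We show that a large random network escapes this obstruction. Call a field *exogenous* if it is deterministic, or random but independent of $J$ and of the thermal noise used in the updates (1). The initial state is fixed and arbitrary.

**Theorem 1.** *Fix $g,H,\varepsilon>0$. There are a sequence $\delta_N\to0$ and a randomized estimator $\hat J$, computed from $g,H,\varepsilon$ and one trajectory $s(0),\dots,s(L)$, with the following property. For every $L\ge N^{1+\varepsilon}$ and every exogenous field with $|h_i(t)|\le H$, with probability at least $1-\delta_N$,*

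$$
(\hat J_{ij}-J_{ij})^2\le e^{7(\log N)^{4/5}}\Big(\frac1L+\frac1{N^{3/2}}\Big) \tag{2}
$$

*for all but $\delta_NN^2$ pairs $(i,j)$, and $\sum_{i,j}(\hat J_{ij}-J_{ij})^2\le\delta_NN$.*

The probability includes the draw of $J$. A typical $J_{ij}^2$ is of order $1/N$, so (2) is a relative error that decays as a power of $N$. No stationarity, smoothness, low rank or weak coupling is assumed. The next theorem shows that the term $1/L$ is needed, and that boundedness of the field alone would not be enough.

**Theorem 2.** *Fix $g,H>0$. There is $c>0$ such that the following hold for $L\ge N$.*

*(a) Even if the exogenous field is known, every estimator satisfies $\Pr[(\hat J_{ij}-J_{ij})^2\ge c/L]\ge1/3$ for every pair $(i,j)$.*

*(b) There is a randomized feedback rule, independent of $J$, that computes fields $|h_i(t)|\le H$ from $s(0),\dots,s(t)$ and has the following effect. For every estimator, with probability tending to one, $(\hat J_{ij}-J_{ij})^2\ge c/(N\log L)$ for at least half of the pairs.*

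The idea behind Theorem 1 is to use the thermal noise as a randomized experiment. Given the past, the recurrent input $J_j\cdot s(t)$ contains nearly Gaussian noise. The wave $e^{\mathrm ikJ_j\cdot s(t)}$ therefore has conditional mean at most $e^{-ck^2}$, whatever the drive does. Its correlation with $s_j(t+1)$ decays only exponentially in $k$, because $\tanh$ has a pole at $\mathrm i\pi/2$. For $\sqrt{\log N}\ll k\ll\log N$, the first quantity is smaller than every power of $N$, while the second can be as large as $N^{-o(1)}$. The wave then acts as a random stimulus applied to spin $j$ alone, and its correlation with $s_i(t+2)$ reveals $J_{ij}$.

Three things have to be proved. The wave can be formed without knowing $J$. The other $N-1$ paths from $s(t)$ to $s_i(t+2)$ contribute negligibly. Finally, no exogenous drive can make the signal cancel in the time average, except for a vanishing fraction of pairs.

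**The single-trial learning rule.**— We may assume $\varepsilon\le1/2$ and, by conditioning, that $h$ is deterministic. The rule has a parameter $S$, which is a large constant until the end of the proof. Constants $c,C$ depend only on $g,H,\varepsilon$, and $C_S$ may also depend on $S$. We write $a\lesssim b$ for $a\le(\log N)^Cb$. All estimates are for large $N$, uniformly in $L$, $h$ and $s(0)$.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The centred Gaussian density of variance $\sigma^2$, continued to complex arguments, is $\gamma_\sigma$. Set

$$
K_1=(\log N)^{2/3},\quad K_2=(\log N)^{3/4},\quad \lambda=(\log N)^{4/5},\quad \Lambda=e^\lambda,
$$
$$
\rho=(\log\log N)^{-1/3},\quad v_0=\operatorname{sech}^2(3H+9g),\quad \mathcal E=N/L+N^{-1/2}.
$$

Let $\mathcal T$ be the set of times $t\le L-2$ with $t\equiv1\pmod3$, and let $\mathcal T_1,\mathcal T_2$ be its first and second halves. Brackets $\langle\cdots\rangle$ denote the average over $t\in\mathcal T_2$.

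*Step 1: tracking the recurrent input.* Let $\mathcal W$ be the set of $w\in(N^{-2}\mathbb Z)^N$ with $|w|_\infty\le N^{-1/2}\log N$ and $\sum_mw_m^4\le4g^4/N$. For each spin $j$, keep weights $\pi_w$ on $\mathcal W$, initially equal to $1$.

At each $t\in\mathcal T$, draw $w_j(t)$ with probability proportional to $\pi_w$, before reading $s(t)$. Then form the intervals

$$
I_w=\big[\tanh(w\cdot s(t)-H-1),\ \tanh(w\cdot s(t)+H+1)\big],
$$

and let $p+d_w(p)$ be the point of $I_w$ nearest to $p$. By continuity there is $p\in[-1,1]$ with $\sum_w\pi_wd_w(p)=0$. With this $p$, update

$$
\pi_w\leftarrow\pi_w\Big(1+\frac{d_w\,(s_j(t+1)-p)}{36}-\frac{d_w^2}{72}\Big). \tag{3}
$$

Choose $t_0$ uniformly in $\mathcal T_1$ and put $W_j=w_j(t_0)$. For $t\in\mathcal T_2$, set $\tilde w_j(t)=w_j(t)$ if $|w_j(t)-W_j|\le2\rho$, and $\tilde w_j(t)=W_j$ otherwise.

*Step 2: delayed correlations.* Split the sites into two halves $A$ and $B$. A subscript $A$ or $B$ on a vector sets its other coordinates to zero. Cut time into blocks $[aT,(a+1)T)$, $a=0,1,\dots$, with $T=3\lfloor v_0N/24\rfloor$. No element of $\mathcal T$ is the first time of a block.

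Let $\nu(t)$ be the component of $s_B(t)$ orthogonal to all earlier $s_B(t')$ in the same block, and let $g(t)^2=g^2|\nu(t)|^2/N$. Define

$$
\varphi_t(\xi)=\frac{(1-|\xi|/S)_+}{\gamma_{g(t)}(\xi)}\quad\text{if }|\nu(t)|^2\ge \frac{v_0N}{16},
$$

and $\varphi_t=0$ otherwise. These functions are bounded and Lipschitz with constant $C_S$. With $\omega_j(t)=\varphi_t(W_j\cdot\nu(t))$, compute

$$
D_{ij}(k)=\big\langle s_i(t+2)\,\omega_j(t)\,e^{\mathrm ik\,\tilde w_j(t)\cdot s(t)}\big\rangle \tag{4}
$$

for $k$ in a grid $\mathcal K$ of spacing $e^{-2K_2}$ in $[K_1,K_2]$. Note that $|\mathcal K|=\Lambda^{o(1)}$.

*Step 3: inversion.* Form the matrix

$$
Y_{ij}=\min\Big\{\Lambda,\ \frac N{g^2}\sum_{k\in\mathcal K}|D_{ij}(k)|^2\Big\}.
$$

We will see that $Y_{ij}\approx(NJ_{ij}^2/g^2)\,Q_{ij}$ for an unknown gain matrix $Q$ of small nuclear norm. To estimate $Q$, maximize $\sum_j\kappa_j$ over $\kappa\in[0,1]^N$ and matrices $Q',V_1,V_2$, subject to the convex constraints

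$$
Y\operatorname{diag}(\kappa)=Q'+V_1+V_2,\quad \|Q'\|_*\le\Lambda N,\quad\|V_1\|\le\Lambda\sqrt N,\quad\|V_2\|_F\le\Lambda N\sqrt{\mathcal E}. \tag{5}
$$

Put $\hat Q_{ij}=Q'_{ij}/\kappa_j$ when both numbers are positive, and $\hat Q_{ij}=1$ otherwise. Set

$$
\tilde J_{ij}=\operatorname{sgn}(W_{ij})\;g\,\big(Y_{ij}/(N\hat Q_{ij})\big)^{1/2}, \tag{6}
$$

where $W_{ij}$ is coordinate $j$ of $W_i$. The estimate $\hat J_{ij}$ is the point of $[W_{ij}-\sqrt{\rho/N},\,W_{ij}+\sqrt{\rho/N}]$ nearest to $\tilde J_{ij}$.

**Derivation of the inversion formula.**— Call $J$ *regular* if it has the following properties.

- (R1) $\|J\|\le3g$, $\max_{i,j}|J_{ij}|\le N^{-1/2}\log N$, and $\sum_mJ_{im}^4\le4g^4/N$ for all $i$.
- (R2) $\sum_{m\in I}(aJ_{lm}+bJ_{jm})^2\ge c(a^2+b^2)$ for all $l\ne j$, all real $a,b$ and all sets $I$ of at least $N/4$ sites.
- (R3) The matrix $\Xi_{ij}=NJ_{ij}^2/g^2-1$ has $\|\Xi\|\le\sqrt N\log N$.

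These hold with probability $1-o(1)$. The first two bounds in (R1) are standard. The third fails with probability $O(N^{-2})$ per row, by the fourth-moment Markov inequality.

For (R2), fix $l,j$ and a unit vector $(a,b)$. Except with probability $e^{-cN}$, fewer than $N/8$ of the independent Gaussians $aJ_{lm}+bJ_{jm}$ have modulus below $g/(100\sqrt N)$. A union bound over $l,j$ and a finite net of the circle, together with $\|J\|\le3g$, gives (R2).

Property (R3) follows from Latała's theorem [10]: an $N\times N$ matrix of independent centred entries with uniformly bounded fourth moments has expected norm $O(\sqrt N)$.

For regular $J$ we have $\sum_l\theta_l^2\le(H+3g)^2N$ in every state. Hence at each update, both $A$ and $B$ contain at least $N/4$ spins of conditional variance $\operatorname{sech}^2\theta_l\ge v_0$.

We use the representation

$$
\tanh\zeta=\int_0^\infty\frac{\sin q\zeta}{\sinh(\pi q/2)}\,dq \tag{7}
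$$

and its derivative in $\zeta$. For $|\zeta|\le N$ and $|\operatorname{Im}\zeta|\le1$, restricting either integral to $N^{-10}\le q\le\log^2N$ costs $O(N^{-9})$. The restricted measure $dq/\sinh(\pi q/2)$ has mass $O(\log N)$.

The first lemma says that a fast wave tuned to spin $j$ reaches spin $i$ through $J_{ij}$ alone.

**Lemma 1.** *Let $J$ be regular. Let $x\in\{\pm1\}^N$ have independent coordinates, at least $N/4$ of them with variance at least $v_0$. Let $y,z$ be the next two states, with local fields $\theta_l=h_l+J_l\cdot x$ and $\theta_i'=h_i'+J_i\cdot y$, where $h,h'$ are fixed and bounded by $H$. Suppose that $w\in\mathcal W$, $|w-J_j|\le3\rho$ and $K_1\le k\le K_2$. Then $Z=e^{\mathrm ikw\cdot x}$ satisfies $|\mathbb EZ|\le e^{-ck^2}$ and*

$$
\sum_i\Big|\mathbb E[z_iZ]-J_{ij}\,\mathbb E[\operatorname{sech}^2\theta_i']\;\mathbb E[y_jZ]\Big|\lesssim1. \tag{8}
$$

*Proof.* Let $\mu_m$ and $v_m$ be the mean and variance of $x_m$. For a real vector $b$ with $|b|_\infty\le1$,

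$$
|\mathbb Ee^{\mathrm ib\cdot x}|^2=\prod_m(1-v_m\sin^2b_m)\le\exp\Big(-\tfrac12\sum_mv_mb_m^2\Big).
$$

Take $b=qJ_l+kw$ with $l\ne j$ and $|q|\le\log^2N$. By (R2) and $|w-J_j|\le3\rho$, we get $|\mathbb Ee^{\mathrm ib\cdot x}|\le e^{-ck^2}$, which is smaller than every power of $N$. The case $q=0$ bounds $\mathbb EZ$. By (7),

$$
\mathbb E[\tanh(\theta_l+\mathrm ia)Z]=O(N^{-9})\qquad(l\neq j,\ -1\le a\le1). \tag{9}
$$

Now fix $|q|\le\log^2N$ and put $\alpha_i=\mathbb Ee^{\mathrm iqJ_i\cdot y}$. By (7) applied to $\theta_i'$, it suffices to prove

$$
\sum_i\Big|\mathbb E[e^{\mathrm iqJ_i\cdot y}Z]-\mathrm iqJ_{ij}\alpha_i\,\mathbb E[y_jZ]\Big|\lesssim1. \tag{10}
$$

We have $\mathbb E[e^{\mathrm iqJ_i\cdot y}\mid x]=\prod_l\cosh(\theta_l+\mathrm iqJ_{il})/\cosh\theta_l=e^{U_i(x)}$, where

$$
U_i(x)=\sum_l\mathrm i\int_0^{qJ_{il}}\tanh(\theta_l+\mathrm ia)\,da .
$$

This function is smooth on $[-1,1]^N$, and $|e^{U_i}|\le1$ there. By (9), $|\mathbb E[U_iZ]-\mathrm iqJ_{ij}\mathbb E[y_jZ]|\lesssim1/N$. So (10) follows once we show

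$$
\sum_i|\mathbb E[R_iZ]|\lesssim1,\qquad R_i=e^{U_i}-\alpha_iU_i. \tag{11}
$$

*An exact expansion.* Let $\chi_m=\mathbb E[x_mZ]/\mathbb EZ-\mu_m$. Direct calculation gives $|\chi_m|\le|\tan kw_m|\lesssim N^{-1/2}$. Let $x^\tau$ be obtained from $x$ by keeping each coordinate with probability $\tau$ and resampling it otherwise. For multilinear $f$, checking monomials gives

$$
\mathbb E[f(x)Z(x^\tau)]=(\mathbb EZ)\,f(\mu+\tau\chi).
$$

Let $\partial_mf$ be half the difference between the values of $f$ at $x_m=1$ and $x_m=-1$, and let $\partial_\chi=\sum_m\chi_m\partial_m$. Taylor's formula in $\tau$, applied to the multilinear interpolation of $R_i$, gives

$$
\mathbb E[R_iZ]=(\mathbb EZ)\,\mathbb E[R_i+\partial_\chi R_i]+\int_0^1(1-\tau)\,\mathbb E\big[\partial_\chi^2R_i(x)\,Z(x^\tau)\big]\,d\tau. \tag{12}
$$

The first term is smaller than every power of $N$.

*Bounds on derivatives.* For a list $E$ of $\ell\le4$ directions, let $\nabla_E$ be the corresponding ordinary derivative. An index $m$ in the list stands for the coordinate vector $e_m$. Then $\nabla_EU=G^{(\ell)}c_E$, where $c_E$ is the entrywise product of the vectors $Je$, $e\in E$, and

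$$
G^{(\ell)}_{il}=\mathrm i\int_0^{qJ_{il}}\tanh^{(\ell)}(\theta_l+\mathrm ia)\,da=\mathrm iqJ_{il}\tanh^{(\ell)}\theta_l+O(q^2J_{il}^2).
$$

By (R1), $\|G^{(\ell)}\|\lesssim1$, and changing two coordinates of $x$ changes each entry of $G^{(\ell)}$ by $\lesssim1/N$. If $E$ consists of coordinate vectors and at most one $\chi$, then $|c_E|\lesssim N^{(1-\ell)/2}$.

Fix a vertex $x$. Write $|f|^*$ for the supremum of $|f|$ over points of $[-1,1]^N$ that differ from $x$ in at most two coordinates. For the lists just described, put $X_E=N^{\ell/2}|\nabla_EU_i|^*$. With $\operatorname{Av}$ denoting an average over the indicated indices, the preceding bounds give

$$
\operatorname{Av}_iX_E^2\lesssim1\quad\text{for each }E,\qquad\operatorname{Av}_mX_m^2\lesssim1\quad\text{for each }i. \tag{13}
$$

The second estimate uses $\nabla_mU_i=(G^{(1)}J)_{im}$.

*From differences to derivatives.* We have $\partial_m^2=0$. For $m\ne n$, $\partial_m\partial_nR_i$ is the average of $f=\nabla_{mn}R_i$ over the square face through $x$ in the coordinates $m,n$. On this face,

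$$
f(x+ae_m+be_n)=f(x)+[f(x+ae_m)-f(x)]+[f(x+be_n)-f(x)]+O(|\nabla_{mn}f|^*).
$$

Multiply by $\chi_m\chi_n$. Sum the first bracket over $n$, and the second over $m$, before taking absolute values. Restoring the terms $m=n$, we obtain

$$
|\partial_\chi^2R_i-\nabla_{\chi\chi}R_i|\lesssim\operatorname{Av}_{m,n}\Big(|\nabla_{mm}R_i|^*+N^{1/2}|\nabla_{mm\chi}R_i|^*+N|\nabla_{mmnn}R_i|^*\Big).
$$

By the chain rule, the sum of the right side over $i$ is bounded by finitely many terms $\operatorname{Av}_{i,m,n}\prod_EX_E$. In each term, $E$ runs over the parts of a partition of $(m,m)$, $(m,m,\chi)$ or $(m,m,n,n)$.

Products of one or two factors have average $\lesssim1$, by (13) and the Cauchy–Schwarz inequality. Up to symmetry, the other products are

$$
X_m^2X_\chi,\qquad X_m^2X_{nn},\qquad X_m^2X_n^2,\qquad X_mX_nX_{mn}.
$$

For the first three, average over $m$ first and use (13). The last is at most $X_m^2X_n^2+X_{mn}^2$. Hence $\sum_i|\partial_\chi^2R_i-\nabla_{\chi\chi}R_i|\lesssim1$ at every vertex.

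*The main term.* It remains to insert

$$
\nabla_{\chi\chi}R_i=e^{U_i}(\nabla_\chi U_i)^2+(e^{U_i}-\alpha_i)\sum_lG^{(2)}_{il}(J\chi)_l^2
$$

in (12). The first term contributes $\lesssim1$ to (11), since $|\nabla_\chi U|\lesssim1$. So does the remainder $O(q^2J_{il}^2)$ in $G^{(2)}$. As $|J\chi|\lesssim1$, we only need, for each $l$,

$$
\sum_i|J_{il}|\,\Big|\mathbb E\big[(e^{U_i}-\alpha_i)\tanh''(\theta_l)\,Z(x^\tau)\big]\Big|\lesssim1. \tag{14}
$$

Since $\alpha_i=\mathbb Ee^{U_i}$, the left side is at most $C\operatorname{Var}(\sum_ib_ie^{U_i})^{1/2}$ for suitable complex $b_i$ with $|b_i|=|J_{il}|$. By the Efron–Stein inequality, this variance is at most $|b|^2\max_x\|(\partial_me^{U_i})_{i,m}\|^2$. Moreover

$$
\partial_me^{U_i}=e^{U_i}(G^{(1)}J)_{im}+O(X_m^2/N)+O(X_{mm}/N).
$$

The first matrix has norm $\lesssim1$. By (13), the second has absolute row and column sums $\lesssim1$, and the third has Frobenius norm $\lesssim1$. This proves (14), hence (11). ∎

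To apply the lemma, let $\mathcal P_t$ be generated by $J$, $t_0$, the states before time $t$, and the draws $w_l(t')$ with $t'\le t$. Let $\mathbb E_t$ and $\operatorname{Var}_t$ refer to conditioning on $\mathcal P_t$ and $s_B(t)$. For $t\in\mathcal T_2$, this conditioning fixes $\omega_j(t)$ and $\tilde w_j(t)$. For regular $J$, it leaves $s(t)$ with a law of the kind required in Lemma 1. Define

$$
a_i(t)=\mathbb E_t\operatorname{sech}^2\theta_i(t+1),\qquad r_j(t,k)=\mathbb E_t\big[s_j(t+1)\,e^{\mathrm ik\tilde w_j(t)\cdot s(t)}\big],
$$
$$
M_{ij}(k)=\langle a_i\,\omega_j\,r_j(\cdot,k)\rangle,\qquad Q_{ij}=\sum_{k\in\mathcal K}|M_{ij}(k)|^2 .
$$

Call $j$ *good* if $|W_j-J_j|\le\rho$. For good $j$ we have $|\tilde w_j(t)-J_j|\le3\rho$ throughout $\mathcal T_2$. Thus, for regular $J$ and good $j$,

$$
D_{ij}(k)=J_{ij}M_{ij}(k)+\mathsf b_{ij}(k)+\mathsf n_{ij}(k),\qquad\sum_i|\mathsf b_{ij}(k)|\lesssim C_S. \tag{15}
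$$

Here $\mathsf n_{ij}(k)$, defined for all $j$, is the average of the summands of (4) minus their conditional means $\mathbb E_t$. The times in $\mathcal T$ are three steps apart, so these are bounded martingale differences and

$$
\mathbb E|\mathsf n_{ij}(k)|^2\le C_S/L. \tag{16}
$$

Equation (15) takes the place of the relation between delayed and equal-time correlations in [1]. Apart from the two small errors, the unknown field enters only through the gain $M_{ij}$.

**Performance of the rule.**— We first show that Step 1 works. For $t\in\mathcal T$ put

$$
u_j(t)=\mathbb E_t\theta_j(t),\qquad\sigma_j(t)^2=\operatorname{Var}_t\theta_j(t),\qquad\eta_j(t)=(w_j(t)-J_j)\cdot s(t).
$$

For regular $J$, (R1) and (R2) give $c\le\sigma_j\le C$. Say that $j$ is *saturated* at time $t$ if $|u_j(t)|>\lambda/2$. Say that it is *locked* if it is not saturated and

$$
|w_j(t)-J_j|\le\rho,\qquad|\mathbb E_t\eta_j|\le2H+5,\qquad\operatorname{Var}_t\eta_j\le C_1/\log N, \tag{17}
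$$

where $C_1$ is a sufficiently large constant. Otherwise say that it is *lost*.

**Lemma 2.** *Given a regular $J$, each spin is lost at an expected fraction at most $N^{-\varepsilon/4}$ of the times in $\mathcal T$. The expected number of spins that are not good is $o(N)$.*

*Proof.* Fix $j$. Let $w^*\in\mathcal W$ be $J_j$ rounded toward zero, and write $d_*=d_{w^*}$. Since $\tanh\theta_j(t)\in I_{w^*}$, we have $d_*(\tanh\theta_j(t)-p)\ge d_*^2$.

The factor in (3) has the form $1+a$ with $|a|\le|d_w|/12\le1/6$, and $\log(1+a)\ge a-a^2$. So the conditional mean increase of $\log\pi_{w^*}$ is at least $d_*^2/144$. By the choice of $p$, the logarithm of the total weight decreases by at least the $\pi$-average of $d_w^2/72$. The total weight starts at $|\mathcal W|\le e^{CN\log N}$ and is never below $\pi_{w^*}$. Since $w_j(t)$ and $s(t)$ are conditionally independent given the past, it follows that

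$$
\sum_{t\in\mathcal T}\mathbb E\big[d_*^2+d_{w_j(t)}^2\big]\le CN\log N.
$$

If $|\theta_j|\le2\lambda$ and $|\eta_j|>2H+4$, the intervals $I_{w^*}$ and $I_{w_j(t)}$ are at distance at least $ce^{-4\lambda}=N^{-o(1)}$. This event therefore has probability at most $N^{-\varepsilon+o(1)}$ on average over $t$. By Markov's inequality, its probability given $\mathcal P_t$ is at most $N^{-\varepsilon/2}$, except at an expected fraction $N^{-\varepsilon/2+o(1)}$ of the times. Condition on $\mathcal P_t$ at one of the remaining times.

Let $\bar u=\mathbb E[\theta_j\mid\mathcal P_t]$. By Hoeffding's inequality, $\theta_j$ and $u_j$ are within $\lambda/2$ of $\bar u$ except with probability $Ce^{-c\lambda^2}$. If $|\bar u|>\lambda$, the spin is saturated outside this event.

If $|\bar u|\le\lambda$, then

$$
\Pr\big(|\eta_j|>2H+4\mid\mathcal P_t\big)\le2N^{-\varepsilon/2}. \tag{18}
$$

Let $\Delta=w_j(t)-J_j$ and $V=\operatorname{Var}(\eta_j\mid\mathcal P_t)=\sum_mv_m\Delta_m^2$, where $v_m=\operatorname{sech}^2\theta_m(t-1)$. If $V\ge1/\log N$, the Berry–Esseen theorem approximates the distribution function of $\eta_j$ by a Gaussian one with error $\lesssim N^{-1/2}$. A Gaussian of variance $V$, whatever its mean, falls outside $[-2H-4,2H+4]$ with probability at least $ce^{-C/V}$. So (18) forces $V\le C_1/\log N$, and $\operatorname{Var}_t\eta_j\le V$.

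By Chebyshev's inequality and (18), the event $|\mathbb E_t\eta_j|>2H+5$ has probability at most $4N^{-\varepsilon/2}$. Also, at most $CN/(\log\log N)^2$ sites have $v_m<(\log N)^{-1/2}$. Using $\sum_m\Delta_m^4\le C/N$ on those sites,

$$
|\Delta|^2\le V\sqrt{\log N}+C/\log\log N\le\rho^2.
$$

This proves the first claim. The second follows by taking $t=t_0$, because $\sum_ju_j^2\le CN$ allows only $CN/\lambda^2$ saturated spins at any time. ∎

Next we bound the gain from below. The pole of $\tanh$ will produce the complex amplitude

$$
F_{ij}=\big\langle a_i\,\omega_j\,\gamma_{\sigma_j}(u_j-\mathrm i\pi/2)\big\rangle .
$$

The phase of the summand depends on the unknown drive. The weights $\omega_j$ prevent cancellation. The proof treats each time block uniformly over its initial state, so it needs no information about the long-time behaviour of the network.

**Lemma 3.** *The expected fraction of pairs with $|F_{ij}|<2S^{-1/2}$ is at most $C/\log S+o(1)$.*

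*Proof.* Let $\mu_m(t)=\tanh\theta_m(t-1)$ and decompose $u_j=\beta_j+\xi_j$, where

$$
\xi_j(t)=J_j\cdot\nu(t),\qquad\beta_j(t)=h_j(t)+J_j\cdot\big(\mu_A(t)+s_B(t)-\nu(t)\big).
$$

Define

$$
\psi_j(t)=\varphi_t(\xi_j)\,\gamma_{\sigma_j}(\beta_j+\xi_j-\mathrm i\pi/2),
$$
$$
\bar\psi_j(t)=\mathbf 1_{\{\varphi_t\not\equiv0\}}\int(1-|\xi|/S)_+\,\gamma_{\sigma_j}(\beta_j+\xi-\mathrm i\pi/2)\,d\xi .
$$

At first we do not condition on $J$. In these two definitions, replace $\sigma_j$ by $\max(\sigma_j,c)$. This changes nothing for regular $J$, and makes both quantities bounded by $C_S$.

Generate the updates (1) from independent uniform variables, and run one block from a fixed initial state. Let $\mathcal G_t$ be generated by the uniform variables, the columns of $J$ in $A$, and the vectors $\xi(t')=J\nu(t')$ at earlier times of the block.

Each $s_B(t')$ is a linear combination of the $\nu(t'')$ with $t''\le t'$. By induction, $\mathcal G_t$ determines the local fields before time $t$ and the states up to time $t$. It therefore determines $\nu(t)$ and, for $t\in\mathcal T$, also $\beta_j(t)$ and $\sigma_j(t)$.

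The vector $\nu(t)$ is orthogonal to all vectors on which $J$ has been revealed. Given $\mathcal G_t$, the $\xi_j(t)$ are thus independent centred Gaussians of variance $g(t)^2$. In particular $\bar\psi_j(t)=\mathbb E[\psi_j(t)\mid\mathcal G_t]$.

Consider the matrix $\psi-\bar\psi$, with rows $j$ and with columns the times of $\mathcal T_2$ in the block. For real unit vectors $b,b'$, Azuma's inequality gives

$$
\Pr\Big(\Big|\sum_{j,t}b_jb'_t\,(\psi_j-\bar\psi_j)(t)\Big|>r\Big)\le4e^{-r^2/C_S}.
$$

Take a union bound over $1/4$-nets of the two spheres, which give at most $9^{N+T}$ pairs, and over all $2^N$ initial states. With probability at least $1-2^{-N}$, the block matrix has norm at most $C_S\sqrt N$ for every initial state. This includes the state actually reached, however it depends on $J$.

There are at most $CL/N$ blocks, and the squared norm is subadditive under concatenation of columns. Hence the full matrix over $\mathcal T_2$ satisfies $\mathbb E\|\psi-\bar\psi\|^2\le C_SL$. Since $0\le a_i\le1$,

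$$
\mathbb E\sum_j\big|\langle a_i(\psi_j-\bar\psi_j)\rangle\big|^2\le C_S\qquad\text{for every }i. \tag{19}
$$

Now let $J$ be regular. Within a block the $\nu(t)$ are orthogonal and have length at most $\sqrt N$. For good $j$, Bessel's inequality gives $\langle((W_j-J_j)\cdot\nu)^2\rangle\le C\rho^2$. So $|F_{ij}-\langle a_i\psi_j\rangle|\le C_S\rho$. By (19) and Lemma 2,

$$
F_{ij}=\langle a_i\bar\psi_j\rangle+o(1) \tag{20}
$$

outside an expected fraction $o(1)$ of the pairs.

Given $\mathcal P_t$, we have $\nu(t)=Ps_B(t)$ for a fixed orthogonal projection $P$ of corank less than $T$ in $\mathbb R^B$. The conditional mean of $|\nu(t)|^2$ is at least

$$
\sum_{m\in B}P_{mm}v_m\ge v_0N/4-T\ge v_0N/8.
$$

Its conditional variance is at most $CN$, by the Efron–Stein inequality. Hence $\varphi_t\equiv0$ has probability $O(1/N)$.

At all other times we use $\int\gamma_{\sigma_j}(x-\mathrm i\pi/2)\,dx=1$ and $|\gamma_{\sigma_j}(x-\mathrm i\pi/2)|\le C\gamma_{\sigma_j}(x)$. They give $|\bar\psi_j-1|\le C(1+|\beta_j|)/S$. Since $\sum_j\beta_j^2\le CN$, we obtain $\langle|\bar\psi_j-1|\rangle\le S^{-1/2}$ outside an expected fraction $CS^{-1/2}+o(1)$ of the $j$.

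Finally, $\operatorname{sech}^2x\ge e^{-2|x|}$ and Jensen's inequality give $\langle a_i\rangle\ge\exp(-2\langle\mathbb E_t|\theta_i(t+1)|\rangle)$. Since $\sum_i|\theta_i|\le CN$, we have $\langle a_i\rangle\ge4S^{-1/2}$ outside a fraction $C/\log S$ of the $i$. For the remaining pairs $|\langle a_i\bar\psi_j\rangle|\ge3S^{-1/2}$, and (20) completes the proof. ∎

The amplitude $F_{ij}$ turns out to be, up to $o(1)$, the value at $k=0$ of an entire function that governs $M_{ij}(k)$. Because the field is bounded, this function cannot be very small throughout $[K_1,K_2]$.

**Lemma 4.** *Let $J$ be regular. Suppose that $j$ is good, that it is lost at a fraction at most $1/\Lambda$ of $\mathcal T_2$, and that $|F_{ij}|\ge2S^{-1/2}$. Then $Q_{ij}\ge1/\Lambda$.*

*Proof.* We drop the index $j$ from $\theta,u,\sigma,\eta,h,r$, and take $K_1\le k\le K_2$. At a saturated time,

$$
\mathbb E_t|\tanh\theta-\operatorname{sgn}u|\le2\,\mathbb E_te^{-2\theta\operatorname{sgn}u}\le Ce^{-2|u|}\le C/\Lambda.
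$$

The bound on $\mathbb EZ$ in Lemma 1 then gives $|r|\le C/\Lambda$.

At a locked time $\tilde w_j=w_j$, so $r=\mathbb E_t[\tanh\theta\;e^{\mathrm ik(\theta-h+\eta)}]$. At arguments whose coordinates are $\lesssim N^{-1/2}$, the characteristic function of $s(t)$ differs by $\lesssim N^{-1/2}$ from that of the Gaussian vector with the same mean and covariance. This follows from a third-order expansion of each factor. By (7), we may compute $r$ as if $(\theta,\eta)$ were jointly Gaussian, at a cost $\lesssim N^{-1/2}$.

In the Gaussian model write $\eta=\bar\eta+b(\theta-u)+\eta'$, where $\eta'$ is centred, independent of $\theta$, and has variance $\tau^2$. By (17), $|\bar\eta|\le C$ and $b^2\sigma^2+\tau^2\le C_1/\log N$. The Gaussian value of $r$ is

$$
e^{-k^2\tau^2/2}\int\tanh\zeta\;e^{\mathrm ik[\zeta-h+\bar\eta+b(\zeta-u)]}\,\gamma_\sigma(\zeta-u)\,d\zeta .
$$

Move the contour to $\operatorname{Im}\zeta=\pi$. The new integral is $O(e^{-\pi(1+b)k})=O(e^{-3k})$. The only pole crossed is $\mathrm i\pi/2$. It contributes $2\pi\mathrm i\,e^{-\pi k/2}f_t(k)$, where

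$$
f_t(k)=\gamma_\sigma(u-\mathrm i\pi/2)\exp\Big(\mathrm ik\big[\bar\eta-h+b(\mathrm i\pi/2-u)\big]-\tfrac12k^2\tau^2\Big).
$$

Put $f_t=0$ at times that are not locked, and let $f=\langle a_i\omega_jf_t\rangle$. Since $1/\Lambda\le e^{-3K_2}$,

$$
M_{ij}(k)=2\pi\mathrm i\,e^{-\pi k/2}f(k)+O(C_Se^{-3k}). \tag{21}
$$

Saturated and lost times contribute $o(1)$ to $F_{ij}$, so $f(0)=F_{ij}+o(1)$.

The function $f$ is entire. For complex $k$,

$$
|f_t(k)|\le C\exp\Big(-\frac{u^2}{2\sigma^2}+(C+|bu|)\,|\operatorname{Im}k|+\frac\pi2|bk|+\frac{\tau^2}2|\operatorname{Im}k|^2\Big).
$$

Maximizing over $u$ and using $b^2\sigma^2+\tau^2\le C_1/\log N$, we find for $|k|\le K_2+1$ that

$$
|f(k)|\le C_S\exp\big(C|\operatorname{Im}k|+C|k|/\sqrt{\log N}\big), \tag{22}
$$

where we may take $C_S\ge2$. Cauchy's estimate gives two consequences. There is $y\in(0,1]$, depending on $S$ but not on $N$, with $|f(\mathrm iy)|\ge S^{-1/2}$. Also $|f'|\le e^{K_2}$ on $[K_1,K_2]$.

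Suppose that $|f(k)|\le e^{-k}$ at every $k\in\mathcal K$. The grid spacing then gives $|f(k)|\le2e^{-k}$ on all of $[K_1,K_2]$. We apply the subharmonicity of $\log|f|$ in the upper half-disc of radius $K_2$. Seen from $\mathrm iy$, the harmonic measure gives mass $(4/\pi)\arctan(y/K_2)$ to the arc. On the diameter it has density

$$
\frac y\pi\Big(\frac1{k^2+y^2}-\frac{K_2^2}{K_2^4+k^2y^2}\Big).
$$

This density is at least $y/(2\pi k^2)$ on $[K_1,K_2/2]$. Under the same measure, $\operatorname{Im}k$ has mean $y$ and $|k|$ has mean at most $C_S\log K_2$. With (22) we obtain

$$
\log|f(\mathrm iy)|\le C_S+\frac{C_S\log K_2}{\sqrt{\log N}}-\frac y{2\pi}\log\frac{K_2}{2K_1}.
$$

The right side tends to $-\infty$, which is a contradiction.

So $|f(k)|>e^{-k}$ for some $k\in\mathcal K$. Because $1+\pi/2<3$, (21) gives $|M_{ij}(k)|\ge e^{-3K_2}$. Therefore $Q_{ij}\ge e^{-6K_2}\ge1/\Lambda$. ∎

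*Proof of Theorem 1.* By Lemma 2 and Markov's inequality, the hypotheses of Lemma 4 on $j$ fail for an expected fraction $o(1)$ of the spins. By Lemmas 3 and 4,

$$
Q_{ij}\ge1/\Lambda\quad\text{outside an expected fraction }C/\log S+o(1)\text{ of the pairs.} \tag{23}
$$

Let $J$ be regular, and let $\Pi$ be the diagonal projection onto the good indices. Put $Y^0_{ij}=(NJ_{ij}^2/g^2)\,Q_{ij}$, which is at most $\Lambda$. By (15) and the triangle inequality in $\ell^2(\mathcal K)$,

$$
\Big|\sqrt{Y_{ij}}-\sqrt{Y^0_{ij}}\Big|\le\min\Big\{\sqrt\Lambda,\ \frac{\sqrt N}g\Big(\big(\textstyle\sum_k|\mathsf n_{ij}|^2\big)^{1/2}+\sum_k|\mathsf b_{ij}|\Big)\Big\}
$$

for good $j$. Consequently

$$
(Y_{ij}-Y^0_{ij})^2\le C\Lambda\Big(N\sum_k|\mathsf n_{ij}(k)|^2+\sqrt{\Lambda N}\sum_k|\mathsf b_{ij}(k)|\Big).
$$

By (15) and (16), the sum over $i$ and good $j$ has expectation at most $\Lambda^{3/2+o(1)}N^2\mathcal E$. Thus, with probability $1-o(1)$,

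$$
\|(Y-Y^0)\Pi\|_F\le\Lambda N\sqrt{\mathcal E}. \tag{24}
$$

We have $Y^0=Q+\Xi\circ Q$, where $\circ$ is the entrywise product. Expanding the squares in $Q_{ij}$ expresses it as an average over pairs of times $(t,t')$ of

$$
a_i(t)a_i(t')\ \times\ \omega_j(t)\omega_j(t')\operatorname{Re}\sum_kr_j(t,k)\overline{r_j(t',k)} .
$$

So $Q$ is an average of rank-one matrices whose two factors have entries bounded by $1$ and $C_S|\mathcal K|$. This holds however $Q$ depends on $J$. It gives $\|Q\|_*\le\Lambda N$ and, by (R3), $\|\Xi\circ Q\|\le C_S|\mathcal K|\,\|\Xi\|\le\Lambda\sqrt N$.

Together with (24), these bounds show that $\operatorname{diag}(\kappa)=\Pi$ is feasible in (5). By Lemma 2, with probability $1-o(1)$ the maximizer has $\sum_j\kappa_j\ge N-o(N)$. Hence $\kappa_j\ge1/2$ for all but $o(N)$ indices.

For the maximizer, let $\Gamma=(Q'-Q\operatorname{diag}(\kappa))\Pi$. It has $\|\Gamma\|_*\le2\Lambda N$. By (5) and (24), it is the sum of a matrix of operator norm at most $2\Lambda\sqrt N$ and a matrix of Frobenius norm at most $2\Lambda N\sqrt{\mathcal E}$. Taking the inner product of this decomposition with $\Gamma$,

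$$
\|\Gamma\|_F^2\le4\Lambda^2N^{3/2}+2\Lambda N\sqrt{\mathcal E}\,\|\Gamma\|_F,
$$

and therefore $\|\Gamma\|_F^2\le12\Lambda^2N^2\mathcal E$. For all but $o(N^2)$ pairs we conclude that

$$
|\hat Q_{ij}-Q_{ij}|\le\Lambda^2\sqrt{\mathcal E}\ \text{ whenever }Q_{ij}\ge1/\Lambda,\qquad|Y_{ij}-Y_{ij}^0|\le\Lambda^2\sqrt{\mathcal E}.
$$

Here we used $\Lambda^3\sqrt{\mathcal E}\to0$, which also gives $\hat Q_{ij}\ge1/(2\Lambda)$. For those of these pairs that satisfy (23), formula (6) yields

$$
|\tilde J_{ij}^2-J_{ij}^2|\lesssim\Lambda^3\sqrt{\mathcal E}/N. \tag{25}
$$

For good $i$, at most $\rho N$ indices $j$ have $|W_{ij}-J_{ij}|>\sqrt{\rho/N}$. An expected fraction $o(1)$ of the couplings have $|J_{ij}|\le\sqrt{\rho/N}$. Outside these exceptions, the sign in (6) is correct and the final projection does not increase the error. Dividing (25) by $|J_{ij}|$ gives $(\hat J_{ij}-J_{ij})^2\le\Lambda^7\mathcal E/N$, which is (2).

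Every vector in $\mathcal W$ has squared length at most $2g^2$. Lemma 2 therefore also gives, with probability $1-o(1)$,

$$
\sum_{i,j}(\hat J_{ij}-J_{ij})^2\le2\rho N+2\sum_i|W_i-J_i|^2=o(N).
$$

For each fixed $S$, the expected fraction of pairs violating (2) is at most $C/\log S+o(1)$, uniformly in $L$, $h$ and $s(0)$. Let $S$ tend to infinity sufficiently slowly with $N$, and apply Markov's inequality. ∎

**Known fields and fields with feedback.**— We turn to the lower bounds.

*Proof of Theorem 2(a).* Condition on the field. Compare the joint law of $J$ and the trajectory with the law obtained from it by replacing the recorded value of $J_{ij}$ by $J_{ij}-\delta$. Their relative entropy is at most $\delta^2(N/g^2+L)/2$. The first term comes from the Gaussian prior. The second holds because $(\log\cosh)''\le1$, so that each update of spin $i$ contributes at most $\delta^2/2$.

For $\delta^2=4c/L$ with $c$ small, Pinsker's inequality bounds the total variation distance by $1/3$. The events $|\hat J_{ij}-J_{ij}|<\delta/2$ and $|\hat J_{ij}-J_{ij}+\delta|<\delta/2$ are disjoint, and their probabilities differ by at most $1/3$. So the first has probability at most $2/3$. ∎

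*Proof of Theorem 2(b).* Draw a matrix $J'$, independent of $J$, with independent centred Gaussian entries of variance $a^2/N$. Here $a^2=c'/\log L\le g^2$, with $c'$ small.

The rule keeps a vector $b_i$ for each spin, initially $J_i'$. At time $t$, as long as $|b_i\cdot s(t)|>H$, it makes the correction

$$
b_i\leftarrow b_i-\frac HN\operatorname{sgn}(b_i\cdot s(t))\,s(t).
$$

It then sets $h_i(t)=b_i\cdot s(t)$, so that $|h_i(t)|\le H$.

Each correction lowers $|b_i|^2$ by at least $H^2/N$. With probability $1-o(1)$ we have $\|J'\|_F^2\le2Na^2$, and then there are at most $2N^2a^2/H^2$ corrections in total. A correction is specified by a site, a time and a sign. For small $c'$, there are at most

$$
(2NL+1)^{2N^2a^2/H^2}\le2^{N^2}
$$

lists of corrections of this length or less.

Condition on $J+J'$, the thermal noise and the random choices of the estimator. The list of corrections then determines the trajectory. So, on the event above, $\hat J$ lies in a fixed set of at most $2^{N^2}$ matrices.

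Under this conditioning, the entries of $J$ are independent Gaussians of variance at least $a^2/(2N)$. Each lies within $a/(100\sqrt N)$ of a prescribed number with probability at most $1/64$. A given matrix is thus this close to $J$ on at least half of the entries with probability at most $2^{N^2}64^{-N^2/2}=4^{-N^2}$. A union bound over the $2^{N^2}$ matrices finishes the proof. ∎

**Discussion.**— In a large asymmetric Sherrington–Kirkpatrick network, one passive recording separates the interactions from any bounded exogenous drive. For $N^{1+\varepsilon}\le L\le N^{3/2}$, ignorance of all $NL$ field values costs only a factor $N^{o(1)}$ in the error of a typical coupling. The mean field analyses of [1,11] obtain errors proportional to $1/L$ in a constant field. Here that rate survives with no repeats and no model of the field. Theorem 2(b) shows that it does not survive feedback, even feedback of arbitrarily small fixed amplitude.

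The closest idea we know of is the noise-induced randomization of Eckles, Ignatiadis, Wager and Wu [12]. They use noise of known law in a scalar running variable to balance a latent confounder across a known threshold, with independent samples. Lansdell and Kording [13] proposed the spiking threshold as a source of causal information. In our setting there is no sharp threshold, and its role is played by a complex pole of the response function. The running variable and its noise law are unknown, and the samples come from one recurrent trajectory.

Several tools are borrowed.

- Step 1 combines multiplicative weights [14] with the fixed-point device of defensive forecasting [15]. Related learners for set-valued hypotheses appear in [16]. Its slow consistency is a form of identification at infinity [17].
- Division by a known density in Step 2 follows Lewbel's special regressor method [18].
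- The Gaussian conditioning in Lemma 3 is that of Bolthausen [19].
- Lemma 1 is in the spirit of second-order Poincaré inequalities [20].
- The last part of Lemma 4 adapts the classical bound on the logarithmic integral of a function of exponential type [21].

The result says what the data determine. It is not yet a practical method: Step 1 stores $e^{O(N\log N)}$ weights, the estimates need very large $N$, and we give no useful rate for $\delta_N$. Steps 2 and 3 use only explicit averages and one convex program, so the main algorithmic question is whether Step 1 can be replaced by something efficient. We also do not know whether the term $N^{-3/2}$ and the exceptional pairs can be removed, or whether the theorem extends to fields with Gaussian tails.
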